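\documentclass{llncs}

\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Whittle Indexability for a Hidden Markov Model of
Playout Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the restless bandit that Meshram, Gopalan and Manjunath
proposed for playlist creation. Its arms have two hidden states and are
of two types, A and B. Their main theorem is that both types have optimal
threshold policies and are Whittle-indexable, with an index in closed
form. We prove it by writing the value function as a single series and
substituting the series into the dynamic program. The check has two cases,
covers both types of arms and every real subsidy, and gives the threshold,
indexability and the index together. The only outside fact it uses is that
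a discounted dynamic program has a unique bounded solution. We then apply
the method to the average reward problem and to a variant of the model,
and correct one index formula in each.

\keywords{restless multi-armed bandit; Whittle index; threshold policy;
POMDP; recommendation systems}
\end{abstract}

\section{Introduction}

A listener's interest in a song depends on when it was last heard. Most
songs lose their appeal when played and regain it with time. A few become
more attractive when played and are forgotten if left alone. Meshram,
Gopalan and Manjunath \cite{MGM17} model these as type A and type B arms of
a restless multi-armed bandit (RMAB), with the listener's interest as a
hidden state.

The usual heuristic for an RMAB is the index policy of Whittle
\cite{Whittle88}. Each arm is studied alone and is paid a subsidy whenever
it is not played. The arm is indexable if the set of beliefs at which it is
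best left unplayed grows with the subsidy. The index of a belief is the
subsidy at which it joins that set.

The main theorem of \cite{MGM17} is that both types of arms are indexable.
It comes with a threshold theorem and a formula for the index. The proof
starts from the unknown value function and establishes convexity and
Lipschitz bounds. It then deduces the threshold structure, evaluates the
threshold policies, differentiates in the subsidy, and solves an
indifference equation. Five lemmas are used, two of which rest on
\cite{MMG18}. We show that one substitution replaces all of these steps.

\subsection{Related Literature}

Arms that are reset by a play have been studied extensively. Closed form
indices were found for reset processes in \cite{LWZ11}, for web crawling in
\cite{AB15}, and for functions of the age of information in \cite{TM19}.
The crawling model is a type A arm with average reward, up to an affine
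change of variable. It is analysed through convexity, a threshold structure
and the reward over one cycle. Recently, \cite{APZ26} obtained threshold
policies for general restart models by value iteration.

The shortest earlier route to indexability that we know is that of
Akbarzadeh and Mahajan \cite{AM19,AM22}. They describe the passive set by
stopping times and show that an arm is indexable whenever the law of the
state after a play does not depend on the state before it. This allows far
more general dynamics than ours. However, it gives only the nesting of the
passive sets. The threshold structure needs a second argument, and the
index needs a third, in which policies are evaluated by renewal formulas.

The plan of proving threshold optimality and indexability together, by
verifying a candidate index, is that of Ni\~no-Mora \cite{NM20}. His
verification theorem requires three conditions on the reward and work of
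threshold policies. These were recently checked in \cite{NP26} for a
treatment adherence model which, like ours, has affine belief updates and
resets. We follow the same plan, but need neither the verification theorem
nor the evaluation of any policy.

Two classical ideas lie behind our series. One is to treat the value after
a play as a free parameter, as with the retirement reward of
\cite{Whittle80}. The other is the optimality of one-step look-ahead in
monotone stopping problems \cite{CRS71}. They explain the guess, and no
result about them is used in the proof.

\subsection{Contributions}

The discounted results for type A and type B arms are due to \cite{MGM17}.
This paper adds the following.
\begin{enumerate}
\item We prove those results from one identity, Lemma~\ref{lem:key}, in
  Section~\ref{sec:disc}. The proof treats the two types together. It uses
  no convexity, value iteration, stopping times, policy evaluation or
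  derivatives.
\item In Section~\ref{sec:avg} we pass to average reward by taking a limit
  in the explicit solution, so no compactness argument is needed. This
  corrects a coefficient in the type A index.
\item In Section~\ref{sec:var} we extend the discounted proof to arms whose
  state can move both ways when they are not played. This corrects the
  type B index for that variant.
\end{enumerate}
References to statements in \cite{MGM17} are to its arXiv version.

\section{Preliminaries and Model Description}
\label{sec:model}

Indexability is a property of individual arms, so we fix one arm. Its
hidden state is $0$ or $1$, and a play in state $i$ earns a unit reward
with probability $\rho_i$. A play sends a type A arm to state $0$ and a
type B arm to state $1$. In a step without a play, a type A arm moves from
$0$ to $1$ with probability $p\in(0,1]$, and a type B arm moves from $1$ to
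$0$ with probability $p$. The state does not change otherwise.

As in the analysis of \cite{MGM17}, we take $\Delta:=\rho_1-\rho_0>0$;
Remark~\ref{rem:order} covers the other cases. Let $\pi\in[0,1]$ be the
belief that the state is $0$. A play has expected reward
$\rho(\pi):=\rho_1-\Delta\pi$ and resets the belief to $s$. Not playing
earns the subsidy $\lambda\in\mathbb{R}$ and moves the belief to $T(\pi)$.
The values of $s$, $T$ and an auxiliary constant $\alpha$ are
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{type A:} & s=1, & T(\pi)=(1-p)\pi, & \alpha=1-p,\\[2pt]
\text{type B:} & s=0, & T(\pi)=\pi+p(1-\pi), & \alpha=1.
\end{array}
\]
We use the conventions $0^0=1$ and $\sgn 0=0$.

For $0<\beta<1$, let $V_\beta(\pi,\lambda)$ be the optimal expected
discounted reward. By the standard theory of discounted problems with
bounded rewards \cite{Bertsekas95}, $V_\beta(\cdot,\lambda)$ is the unique
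bounded solution of
\begin{equation}
\label{eq:dp}
V_\beta(\pi,\lambda)=\max\bigl\{\rho(\pi)+\beta V_\beta(s,\lambda),\
\lambda+\beta V_\beta(T(\pi),\lambda)\bigr\},
\end{equation}
and an action is optimal exactly when it attains the maximum. We write
$V_{1,\beta}(\pi,\lambda)$ for the first entry of the maximum and
$V_{0,\beta}(\pi,\lambda)$ for the second.

\section{Towards the Whittle Index}

We construct a solution of \eqref{eq:dp} for each threshold $\tau$,
together with the subsidy $w(\tau)$ to which it belongs. The function $w$
turns out to be the index.

\subsection{Discounted reward problem}
\label{sec:disc}

For $\pi\in[0,1]$ and $\tau\in\mathbb{R}$, define
\begin{align}
u(\pi,\tau)&:=(1-\alpha\beta)\sum_{k=0}^{\infty}\beta^k
  \min\{\alpha^k\pi,\tau\},\label{eq:u}\\
c(\pi,\tau)&:=(1-\alpha\beta)\tau+\beta u(T(\pi),\tau),\label{eq:c}\\
w(\tau)&:=\rho_1-\Delta\bigl[(1-\alpha\beta)\tau+\beta u(s,\tau)\bigr].
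  \label{eq:w}
\end{align}
Up to a common shift and scale, $\pi$ will be the cost of playing, $c$ the
cost of not playing, and $u$ the optimal cost. For a type B arm,
\eqref{eq:u} is just $\min\{\pi,\tau\}$.

\begin{lemma}
\label{lem:key}
For all $\pi\in[0,1]$ and $\tau\in\mathbb{R}$,
\[
u(\pi,\tau)=\min\{\pi,c(\pi,\tau)\}
\qquad\text{and}\qquad
\sgn\bigl(c(\pi,\tau)-\pi\bigr)=\sgn(\tau-\pi).
\]
\end{lemma}
The proof splits off the first term of the series and is in
Appendix~\ref{app:key}. The lemma lets us solve the dynamic program.

\begin{theorem}[Single threshold policy]
\label{thm:threshold}
Let $0<\beta<1$ and $\lambda\in\mathbb{R}$. For either type of arm there is
a unique $\tau\in\mathbb{R}$ with $w(\tau)=\lambda$, and for all
$\pi\in[0,1]$,
\begin{equation}
\label{eq:sign}
\sgn\bigl(V_{1,\beta}(\pi,\lambda)-V_{0,\beta}(\pi,\lambda)\bigr)
=\sgn(\tau-\pi)=\sgn\bigl(w(\pi)-\lambda\bigr).
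\end{equation}
Thus playing is optimal exactly when $\pi\le\tau$, and not playing is
optimal exactly when $\pi\ge\tau$.
\end{theorem}

\begin{proof}
By \eqref{eq:u}, $u(s,\tau)$ is continuous and non-decreasing in $\tau$.
Hence $w$ is a strictly decreasing bijection of $\mathbb{R}$. This gives
$\tau$ and the second equality in \eqref{eq:sign}.

Define $C$ by $(1-\beta)C=\rho_1-\beta\Delta u(s,\tau)$, so that
\eqref{eq:w} reads $\lambda=(1-\beta)C-\Delta(1-\alpha\beta)\tau$. The
bounded function $U(\pi):=C-\Delta u(\pi,\tau)$ then satisfies
\[
\rho(\pi)+\beta U(s)=C-\Delta\pi,
\qquad
\lambda+\beta U(T(\pi))=C-\Delta c(\pi,\tau).
\]
By Lemma~\ref{lem:key}, the larger of these two numbers is $U(\pi)$. So $U$
solves \eqref{eq:dp} and equals $V_\beta(\cdot,\lambda)$. Therefore
$V_{1,\beta}-V_{0,\beta}=\Delta\,(c(\pi,\tau)-\pi)$, which has the sign of
$\tau-\pi$ by the same lemma.
\qed
\end{proof}

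We turn to indexability. The passive set is
\[
\mathcal{P}(\lambda):=\{\pi\in[0,1]:
V_{1,\beta}(\pi,\lambda)\le V_{0,\beta}(\pi,\lambda)\}.
\]

\begin{definition}[Indexability and Whittle index, \cite{Whittle88}]
\label{def:index}
An arm is indexable if $\mathcal{P}(\lambda)$ grows monotonically from
$\emptyset$ to $[0,1]$ as $\lambda$ runs over $\mathbb{R}$. Its Whittle
index is then $W(\pi):=\inf\{\lambda:\pi\in\mathcal{P}(\lambda)\}$.
\end{definition}

\begin{theorem}[Whittle indexable]
\label{thm:index}
Both types of arms are indexable for every $0<\beta<1$, with
$W(\pi)=w(\pi)$. This is the only subsidy at which both actions are optimal
at $\pi$.
\end{theorem}

\begin{proof}
By \eqref{eq:sign}, $\mathcal{P}(\lambda)=\{\pi\in[0,1]:w(\pi)\le\lambda\}$,
and the actions tie exactly when $w(\pi)=\lambda$. This set grows with
$\lambda$, is empty for $\lambda<w(1)$, and is $[0,1]$ for
$\lambda\ge w(0)$.
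\qed
\end{proof}

The closed forms follow by summing the series. For a type B arm,
$u(0,\pi)=0$, and so
\begin{equation}
\label{eq:WB}
W(\pi)=\rho_1-(1-\beta)\Delta\pi.
\end{equation}
For a type A arm, $W(0)=\rho_1$. For $\pi>0$, let
$K:=\min\{k\ge0:(1-p)^k<\pi\}$. The $k$th minimum in $u(1,\pi)$ is $\pi$
for $k<K$ and $\alpha^k$ for $k\ge K$. Hence
$u(1,\pi)=(1-\alpha\beta)\pi\sum_{k<K}\beta^k+(\alpha\beta)^K$, and
\begin{equation}
\label{eq:WA}
W(\pi)=\rho_1-\Delta\left[\frac{1-\beta^{K+1}}{1-\beta}
\bigl(1-\beta(1-p)\bigr)\pi+\beta^{K+1}(1-p)^K\right].
\end{equation}
These are the discounted indices of \cite{MGM17}.

\begin{remark}
The threshold lies in $[0,1]$ exactly when $w(1)\le\lambda\le w(0)=\rho_1$.
Here $w(1)=\rho_0-\beta p\Delta$ for type A and
$w(1)=\rho_1-(1-\beta)\Delta$ for type B. This is the range
$[\lambda_{L,\beta},\lambda_H]$ of \cite[Theorems 1 and 2]{MGM17}, so both
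of those theorems are contained in the two above.
\end{remark}

\begin{remark}
\label{rem:order}
If $\rho_0>\rho_1$, exchange the names of the two states. This swaps the
types, replaces $\pi$ by $1-\pi$ and makes $\Delta$ positive. If
$\rho_0=\rho_1$, the constant $\max\{\rho_1,\lambda\}/(1-\beta)$ solves
\eqref{eq:dp}, and $W\equiv\rho_1$. Also, $p>0$ was used above only to make
$K$ finite. Discounted indexability therefore holds for all values of the
parameters.
\end{remark}

\subsection{Average reward problem}
\label{sec:avg}

Following \cite{MGM17}, we use the vanishing discount approach. Letting
$\beta\uparrow1$ in \eqref{eq:WB} and \eqref{eq:WA} gives
\begin{equation}
\label{eq:Wavg}
\overline W(\pi):=
\begin{cases}
\rho_1-\Delta\bigl[(K+1)p\pi+(1-p)^K\bigr] & \text{for type A and }\pi>0,\\
\rho_1 & \text{otherwise.}
\end{cases}
\end{equation}
As a limit of decreasing functions, $\overline W$ is non-increasing.

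\begin{lemma}
\label{lem:avg}
For every $\lambda\in\mathbb{R}$, the limits
\[
V(\pi):=\lim_{\beta\uparrow1}
\bigl(V_\beta(\pi,\lambda)-V_\beta(s,\lambda)\bigr),
\qquad
g:=\lim_{\beta\uparrow1}(1-\beta)V_\beta(s,\lambda)
\]
exist, $V$ is bounded, and
\begin{equation}
\label{eq:dpavg}
g+V(\pi)=\max\{\rho(\pi),\ \lambda+V(T(\pi))\}.
\end{equation}
The second entry attains the maximum if and only if
$\overline W(\pi)\le\lambda$.
\end{lemma}
The proof is in Appendix~\ref{app:avg}. For average reward, the passive set
in Definition~\ref{def:index} is the set on which the second entry of
\eqref{eq:dpavg} attains the maximum.

\begin{theorem}
The optimal average reward is $g$ from every initial belief. It is attained
by every policy that maximises in \eqref{eq:dpavg}, and in particular by
the threshold policy that plays when $\overline W(\pi)>\lambda$. The arm is
indexable with index $\overline W$.
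\end{theorem}

\begin{proof}
Let $\pi_t$ be the belief in step $t$. Since $V(s)=0$, \eqref{eq:dpavg}
shows that the expected reward in step $t$, given the history and the
action, is at most $g+V(\pi_t)-V(\pi_{t+1})$. Equality holds for a
maximising action. Averaging over $t$ proves the optimality claims, because
$V$ is bounded. By Lemma~\ref{lem:avg} the passive set is
$\{\pi:\overline W(\pi)\le\lambda\}$, which gives the rest.
\qed
\end{proof}

\begin{remark}
The type A formula in \cite[Section 3.2]{MGM17} has the coefficient $K$
where \eqref{eq:Wavg} has $K+1$. As a check, take $\pi=1$, so that $K=1$.
Then \eqref{eq:Wavg} gives $\rho_0-p\Delta$, which is the lower end of the
subsidy range in \cite[Lemma 6]{MGM17}. The coefficient $K$ would give
$\rho_0$.
\end{remark}

\section{Variants of Type A and Type B Arms}
\label{sec:var}

In the variant of \cite[Section 5.1]{MGM17}, a play acts as before. An
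unplayed arm of either type moves from $0$ to $1$ with probability $p$ and
from $1$ to $0$ with probability $q$, where $0<p+q\le1$. Thus $T$ is
replaced by the non-decreasing map $\gamma(\pi):=(1-p)\pi+q(1-\pi)$, whose
fixed point is $\gamma_\infty:=q/(p+q)$. We treat the discounted problem.

For $x\in\mathbb{R}$, put
\[
S(x):=\min\{x,\gamma(x)\},\qquad m(x):=x-\beta S(x).
\]
These take the roles of $\alpha x$ and $(1-\alpha\beta)x$. The map $S$
sends $[0,1]$ into itself, and it is continuous and piecewise linear with
slopes in $[0,1]$. So $m$ is a strictly increasing bijection of
$\mathbb{R}$. In place of \eqref{eq:u}--\eqref{eq:w}, let
\begin{align*}
u(\pi,\tau)&:=\sum_{k=0}^\infty\beta^k m\bigl(\min\{S^k(\pi),\tau\}\bigr),\\
c(\pi,\tau)&:=m(\tau)+\beta u(\gamma(\pi),\tau),\\
w(\tau)&:=\rho_1-\Delta\bigl[m(\tau)+\beta u(s,\tau)\bigr].
\end{align*}

\begin{lemma}
\label{lem:var}
Lemma~\ref{lem:key} holds for these functions.
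\end{lemma}
The proof is in Appendix~\ref{app:var}. The proofs of
Theorems~\ref{thm:threshold} and~\ref{thm:index} now apply with $\gamma$
for $T$ and $m(\tau)$ for $(1-\alpha\beta)\tau$. Both types therefore have
optimal threshold policies and are indexable with $W=w$. It remains to sum
the series.
\begin{enumerate}
\item Type A arm: here $S^k(1)=\gamma^k(1)$ decreases to $\gamma_\infty$.
If $\pi\le\gamma_\infty$, then $m(\pi)=(1-\beta)\pi$ and $u(1,\pi)=\pi$, so
$W(\pi)=\rho(\pi)$. If $\pi>\gamma_\infty$, let
$K:=\min\{k\ge0:\gamma^k(1)<\pi\}$. The terms of $u(1,\pi)$ with $k\ge K$
telescope to $\beta^K\gamma^K(1)$, and so
\[
W(\pi)=\rho_1-\Delta\left[\frac{1-\beta^{K+1}}{1-\beta}
\bigl(\pi-\beta\gamma(\pi)\bigr)+\beta^{K+1}\gamma^K(1)\right].
\]
Both expressions agree with \cite{MGM17}.

\item Type B arm: here $S(0)=m(0)=0$, so $u(0,\pi)=0$ and
\[
W(\pi)=\rho_1-\Delta\bigl(\pi-\beta\min\{\pi,\gamma(\pi)\}\bigr).
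\]
The expression in \cite{MGM17} is \eqref{eq:WB}, which agrees with this
only for $\pi\le\gamma_\infty$. As a check, take $p=1$ and $q=0$. Both
actions then lead to belief $0$, so the index must be $\rho(\pi)$, as the
formula above gives.
\end{enumerate}

\section{Conclusion}

We solved the dynamic program for the playout recommendation arms with one
series, parametrised by the threshold. The subsidy belonging to a threshold
is a strictly decreasing function of it, and this yields the threshold
policy, indexability and the index at once. The argument depends on a play
resetting the belief to a fixed value. It does not cover the general dual
speed arms, for which \cite{MGM17} also leaves exact indexability unproved.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{app:key}

Fix $\tau$ and drop it from the arguments of $u$ and $c$. Replacing every
minimum in \eqref{eq:u} by its first entry gives the value $\pi$. Hence
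$u(\pi)\le\pi$, with equality exactly when $\pi\le\tau$. Also, $u$ is
non-decreasing, and splitting off the first term gives
\begin{equation}
\label{eq:split}
u(\pi)=(1-\alpha\beta)\min\{\pi,\tau\}+\beta u(\alpha\pi).
\end{equation}
Compare this with $c(\pi)=(1-\alpha\beta)\tau+\beta u(T(\pi))$.
\begin{itemize}
\item Let $\pi<\tau$. Since $T(\pi)\ge\alpha\pi$, we get
  $c(\pi)>u(\pi)=\pi$.
\item Let $\pi\ge\tau$. Then $u(T(\pi))=u(\alpha\pi)$: for type A the
  arguments coincide, and for type B both sides equal $\tau$. So
  $c(\pi)=u(\pi)\le\pi$, with equality exactly when $\pi=\tau$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:avg}}
\label{app:avg}

Once the limits exist, \eqref{eq:dpavg} follows by subtracting
$\beta V_\beta(s,\lambda)$ from both sides of \eqref{eq:dp} and letting
$\beta\uparrow1$. We compute the limits in three cases.
\begin{itemize}
\item Either type, $\lambda\ge\rho_1$: the constant $\lambda/(1-\beta)$
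solves \eqref{eq:dp}, so $V=0$ and $g=\lambda$. For every $\pi$, the second
entry of \eqref{eq:dpavg} is maximal and
$\overline W(\pi)\le\rho_1\le\lambda$.

\item Type B, $\lambda<\rho_1$: the threshold is
$\tau=(\rho_1-\lambda)/((1-\beta)\Delta)$, which exceeds $1$ for $\beta$
near $1$. The proof of Theorem~\ref{thm:threshold} then gives
$V_\beta(\pi,\lambda)=\rho_1/(1-\beta)-\Delta\pi$. Thus $V(\pi)=-\Delta\pi$
and $g=\rho_1$. For every $\pi$, we have $\lambda+V(T(\pi))<\rho(\pi)$ and
$\overline W(\pi)>\lambda$.

\item Type A, $\lambda<\rho_1$: write $u_\beta$, $c_\beta$, $w_\beta$ for
the functions \eqref{eq:u}--\eqref{eq:w}, and $\tau_\beta$ for the
threshold. For $\tau\ge0$ the $k$th term of the series lies in
$[0,\alpha^k]$, and $\alpha<1$. The three functions are therefore jointly
continuous in $(\beta,\tau)\in(0,1]\times[0,\infty)$, and
$w_1=\overline W$ on $[0,1]$. The proof of Lemma~\ref{lem:key} holds
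unchanged for $\beta=1$ and $\tau\ge0$.

On $[0,\infty)$, $w_1$ decreases strictly from $\rho_1$ to $-\infty$, so
$w_1(\tau_1)=\lambda$ for a unique $\tau_1>0$. For $0<\varepsilon<\tau_1$,
the inequalities
$w_\beta(\tau_1+\varepsilon)<\lambda<w_\beta(\tau_1-\varepsilon)$ hold at
$\beta=1$, and hence for $\beta$ near $1$. Thus $\tau_\beta\to\tau_1$. The
formula $V_\beta=C-\Delta u_\beta(\cdot,\tau_\beta)$ now gives
\[
V(\pi)=\Delta\bigl(u_1(1,\tau_1)-u_1(\pi,\tau_1)\bigr),
\qquad g=\rho_1-\Delta u_1(1,\tau_1),
\]
and $|V|\le\Delta$. Finally,
\[
\rho(\pi)-\lambda-V(T(\pi))=\Delta\bigl(c_1(\pi,\tau_1)-\pi\bigr).
\]
This has the sign of $\tau_1-\pi$, which is the sign of
$\overline W(\pi)-\lambda$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:var}}
\label{app:var}

Fix $\tau$ as before. The sum $\sum_k\beta^k m(S^k(\pi))$ telescopes to
$\pi$, and $S^k(\pi)\le\pi$ for all $k$. Hence $u(\pi)\le\pi$, with
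equality exactly when $\pi\le\tau$. Again $u$ is non-decreasing, and
\eqref{eq:split} becomes
\[
u(\pi)=m(\min\{\pi,\tau\})+\beta u(S(\pi)).
\]
\begin{itemize}
\item Let $\pi<\tau$. Since $\gamma(\pi)\ge S(\pi)$, we get
  $c(\pi)>u(\pi)=\pi$.
\item Let $\pi\ge\tau$. We claim that $u(\gamma(\pi))=u(S(\pi))$. If
  $\gamma(\pi)\le\pi$, the arguments coincide. Otherwise
  $\tau\le\pi<\gamma(\pi)\le\gamma(\gamma(\pi))$. Then $S$ fixes both $\pi$
  and $\gamma(\pi)$, and both sides equal $m(\tau)/(1-\beta)$. So
  $c(\pi)=u(\pi)\le\pi$, with equality exactly when $\pi=\tau$. \qed
\end{itemize}

\end{document}
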